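\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\DeclareMathOperator{\ddiv}{div}
\DeclareMathOperator{\curl}{curl}
\newcommand{\bu}{\bm u}\newcommand{\bv}{\bm v}\newcommand{\bw}{\bm w}
\newcommand{\be}{\bm e}\newcommand{\by}{\bm y}\newcommand{\bpsi}{\bm\psi}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}\newtheorem{remark}{Remark}

\begin{document}

\title{Robust Block Preconditioners of Linear Cost for Biot's Model on Uniform Meshes of Convex Polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Inexact block preconditioners for the stabilized $\mathbb P_1$-$\mathbb P_1$ and Mini discretizations of Biot's model are robust if one has a displacement preconditioner that is uniform in the Lam\'e coefficients. The usual theory does not supply one, because these elements lock. We construct such a preconditioner, with linear cost, on uniform Freudenthal meshes of convex polytopes in two and three dimensions, for constant coefficients and homogeneous Dirichlet conditions. It consists of the BPX preconditioner and tridiagonal solves along $d+1$ families of mesh lines. In this setting, we obtain block diagonal and block triangular preconditioners whose cost per unknown and convergence bounds are independent of the mesh size, the time step, and the physical parameters.
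\end{abstract}

\section{Introduction}\label{sec:intro}

This work concerns solvers for the quasi-static consolidation model of Biot~\cite{Biot}. The displacement $\bu$ and the pore pressure $p$ in a domain $\Omega\subset\mathbb R^d$, $d=2,3$, satisfy
\begin{align*}
\text{equilibrium:}&& -\ddiv\big(2\mu\varepsilon(\bu)+\lambda(\ddiv\bu)I\big)+\alpha\nabla p&=\bm g,\\
\text{mass balance:}&& -\alpha\ddiv\partial_t\bu+\ddiv(K\nabla p)&=f.
\end{align*}
Here, $\varepsilon(\bu)$ is the symmetric gradient. The Lam\'e coefficients $\mu>0$ and $\lambda\ge0$, the Biot-Willis coefficient $\alpha>0$, and the conductivity $K>0$ are constants.

Adler, Gaspar, Hu, Rodrigo, and Zikatanov~\cite{AGHRZ} proposed block preconditioners for the stabilized $\mathbb P_1$-$\mathbb P_1$ and Mini schemes of~\cite{RGHZ}. Their results on inexact preconditioners assume an operator $H_{\bu}$ that is spectrally equivalent to the inverse of the elasticity matrix $A_{\bu}$. In their experiments, an inner GMRES iteration plays this role, and the outer iterations are counted. We ask whether the assumption can be met at linear cost, uniformly as $\lambda/\mu\to\infty$.

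There is reason to doubt it. Robust multigrid and Schwarz methods for nearly incompressible elasticity rest on an inf-sup stable Stokes pair and on a splitting of the divergence-free fields into local ones; see \cite{Schoberl,LWXZ,FMSW,AP}. The preconditioner of~\cite{AHLZ} also needs a stable pair, and the method of~\cite{Lee} for linear elements treats a mixed formulation, hence a different matrix. The pair underlying $A_{\bu}$ is $\mathbb P_1$-$\mathbb P_0$, which is unstable, and the pressure stabilization does not change $A_{\bu}$. On uniform meshes, there is no nonzero divergence-free field to split. Vertex-patch multigrid is observed to lose robustness on these meshes even for quadratic and cubic elements~\cite{FMS}. The recent algebraic method of~\cite{KSW} is reported to have operator complexities that grow under refinement, especially at low order and near incompressibility.

We answer the question affirmatively for uniform Freudenthal meshes of convex polytopes with homogeneous Dirichlet conditions. To our knowledge, this is the first preconditioner of linear cost for the locking $\mathbb P_1$ elasticity matrix that is proved to be uniform in both $h$ and $\lambda/\mu$. The main step is a description of the fields with small divergence: each is a sum of $d+1$ fields that point along a family of mesh lines and vary slowly along those lines. Several tools are borrowed. The use of a regular decomposition to design auxiliary spaces follows Hiptmair and Xu~\cite{HX}, and the potentials are those of Costabel and McIntosh~\cite{CM}. Line smoothers and directionally stable interpolants come from multigrid for anisotropic diffusion~\cite{BZ,WCXX}.

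Section~\ref{sec:prelim} describes the discretization and shows that patch smoothers with the standard coarse space do not suffice. The displacement preconditioner is constructed and analyzed in Section~\ref{sec:disp} and applied to Biot's model in Section~\ref{sec:biot}. Section~\ref{sec:concl} contains concluding remarks.

\section{Two-Field Formulation}\label{sec:prelim}

We impose $\bu=\bm0$ and $p=0$ on $\partial\Omega$, as in the analysis of~\cite{AGHRZ}, and extend functions by zero. The $L^2$ norm $\|\cdot\|$, the Sobolev norms $\|\cdot\|_m$, and the seminorms $|\cdot|_m$ are taken over $\mathbb R^d$ unless a set is indicated. We write $\lesssim$ and $\simeq$ for estimates whose constants depend only on $\Omega$. Integration by parts gives the elastic energy in the form
\begin{equation}\label{eq:energy}
a(\bv,\bv)=2\mu\|\varepsilon(\bv)\|^2+\lambda\|\ddiv\bv\|^2=\mu|\bv|_1^2+\gamma\|\ddiv\bv\|^2,\qquad\gamma:=\lambda+\mu\ge\mu .
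\end{equation}

\subsection{Finite-Element Method}

Let $\be_1,\dots,\be_d$ be the coordinate vectors, and set
\[
\be_0=\be_1+\dots+\be_d,\qquad \partial_i=\be_i\cdot\nabla,\quad i=0,\dots,d.
\]
Let $h_\ell=2^{-\ell}$. A \emph{spine} is a path from $z\in h_\ell\mathbb Z^d$ to $z+h_\ell\be_0$ that takes each step $h_\ell\be_1,\dots,h_\ell\be_d$ once. The convex hulls of the spines are the simplices of the Freudenthal mesh $\mathcal T_\ell$ of $\mathbb R^d$. Thus, every square is cut into two triangles, or every cube into six tetrahedra. These meshes are nested.

\emph{Throughout, $\Omega$ is a bounded convex polytope whose closure is a union of simplices of $\mathcal T_0$}, such as the unit cube. The computational mesh is $\mathcal T_J$, and $h=h_J$.

Let $S_\ell$ be the continuous piecewise linear functions on $\mathcal T_\ell$ that vanish outside $\Omega$, and let $I_h$ be nodal interpolation on $\mathcal T_J$. Set $\bm V_h=S_J^d$, $Q_h=S_J$, and $N=\dim\bm V_h$. For each $i=0,\dots,d$, every $T\in\mathcal T_J$ has an edge $[z,z+h\be_i]$, and
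\begin{equation}\label{eq:edge}
\partial_if|_T=\big(f(z+h\be_i)-f(z)\big)/h,\qquad f\in S_J .
\end{equation}

With time step $\tau$, the stabilized $\mathbb P_1$-$\mathbb P_1$ scheme~\cite{RGHZ,AGHRZ} has the matrix
\[
\mathcal A=\begin{pmatrix}A_{\bu}&\alpha B^T\\ \alpha B&-C_p\end{pmatrix},\qquad
C_p=\Big(\tau K+\delta\frac{\alpha^2}{\zeta^2}h^2\Big)L_p,\qquad\zeta^2=\lambda+\frac{2\mu}d .
\]
Here, $A_{\bu}$, $B$, and $L_p$ represent $a(\bu,\bv)$, $-(\ddiv\bu,q)$, and $(\nabla p,\nabla q)$, and $\delta>0$ is fixed. The Mini scheme adds element bubbles to $\bm V_h$. We return to it in Section~\ref{sec:biot}.

\subsection{Additive Preconditioners}

We identify functions with their coefficient vectors. If the matrices $D_j$ are symmetric positive definite (SPD) and the ranges of the matrices $P_j$ span the whole space, then $H=\sum_jP_jD_j^{-1}P_j^T$ is SPD and satisfies the standard identity
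\begin{equation}\label{eq:add}
(H^{-1}v,v)=\min\Big\{\sum_j(D_jc_j,c_j):\ \sum_jP_jc_j=v\Big\}.
\end{equation}
We also use the norm equivalence behind the BPX preconditioner~\cite{BPX,Oswald},
\begin{equation}\label{eq:bpx}
|w|_1^2\simeq\min\Big\{\sum_{\ell=0}^Jh_\ell^{-2}\|w_\ell\|^2:\ w=\sum_\ell w_\ell,\ w_\ell\in S_\ell\Big\},\qquad w\in S_J .
\end{equation}
The next result shows which fields a robust method has to capture.

\begin{proposition}\label{prop:patch}
Fix an integer $m\ge1$. Let $\widetilde H$ be the additive Schwarz preconditioner for $A_{\bu}$ with exact solves on $S_{J-1}^d$ and on the spaces $\bm V_z$ of fields in $\bm V_h$ supported in $z+[-mh,mh]^d$, where $z$ runs over the interior nodes. Then, for all sufficiently small $h$,
\[
\kappa(\widetilde HA_{\bu})\ge c(\Omega,m)\min\{\gamma/\mu,\,h^{-2}\},\qquad c(\Omega,m)>0.
\]
\end{proposition}

\begin{proof}
Constants in this proof may depend on $m$. Let $\bv\ne\bm0$ be any continuous piecewise linear field on $\mathcal T_J$ with compact support. Among the nodes with $\bv(x)\neq\bm0$, take one that maximizes $\be_0\cdot x$. On a simplex whose spine begins with $x,x+h\be_j$, we have $\ddiv\bv=-v_j(x)/h$. Hence, $\ddiv\bv\ne0$. Equivalence of norms and scaling now give $\max|\bv|^2\lesssim h^{2-d}\|\ddiv\bv\|^2$ on each $\bm V_z$.

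Choose a mesh line parallel to $\be_1$ that contains $n\simeq h^{-1}$ midpoints $x_k$ of $\be_2$-edges of $\mathcal T_{J-1}$, all in a fixed closed ball inside $\Omega$. The functional
\[
r(\bv)=\sum_{k=1}^n\big(2v_1(x_k)-v_1(x_k+h\be_2)-v_1(x_k-h\be_2)\big)
\]
vanishes on $S_{J-1}^d$ and on all but $O(n)$ of the spaces $\bm V_z$. Therefore, $(\widetilde Hr,r)\lesssim h^{1-d}/\gamma$.

Fix a cutoff function in $C_0^\infty(\Omega)$ that equals one on the ball. Let $f\in S_J$ agree with it at the nodes of the line and vanish at all other nodes. Then $r(f\be_1)=2n$, and~\eqref{eq:edge} gives $a(f\be_1,f\be_1)\lesssim h^{d-3}(\mu+\gamma h^2)$. Thus, $(A_{\bu}^{-1}r,r)\gtrsim h^{1-d}/(\mu+\gamma h^2)$, and the smallest eigenvalue of $\widetilde HA_{\bu}$ is $\lesssim\mu/\gamma+h^2$. The largest is at least one, since $\widetilde HA_{\bu}$ is a sum of $a$-orthogonal projections.
\end{proof}

\section{A Robust Preconditioner for the Displacement Block}\label{sec:disp}

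The field $f\be_1$ above is concentrated in a tube of width $h$. The preconditioner uses tubes in all the directions $\be_0,\dots,\be_d$ and of all dyadic widths. The wider tubes are generated from potentials by the operators
\[
\mathcal C_i\bpsi=(\ddiv\bpsi)\,\be_i-\partial_i\bpsi,\qquad\text{which satisfy}\quad\ddiv\mathcal C_i\bpsi=0 .
\]
For $d=3$, we have $\mathcal C_i\bpsi=\curl(\be_i\times\bpsi)$.

The potentials are splines. Let $b$ be the quartic B-spline with knots $0,1,\dots,5$, and put
\[
\varphi_0(x)=b(x_d)\prod_{j<d}b(x_j-x_d),\qquad\varphi_1(x)=\dots=\varphi_d(x)=\prod_{j\le d}b(x_j).
\]
Write $\varphi^{\ell,k}(x)=\varphi(x/h_\ell-k)$ for $k\in\mathbb Z^d$. Let $W_{i,\ell}$ be the span of those $\varphi_i^{\ell,k}$ that are supported in $\overline\Omega$. It may be trivial on the coarsest levels.

In unimodular integer coordinates in which $\partial_i$ is a partial derivative, $\varphi_i$ is a tensor-product B-spline, so the standard properties of B-splines~\cite{deBoor} apply. We have $W_{i,\ell}\subset W_{i,\ell+1}$, and the elements of $W_{i,\ell}$ are $C^3$ piecewise polynomials on $\mathcal T_\ell$. The derivative $\partial_if$ of $f=\sum_kc_k\varphi_i^{\ell,k}$ is a spline of lower degree with coefficients $(c_k-c_{k-\be_i})/h_\ell$. Hence,
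\begin{equation}\label{eq:riesz}
\|f\|^2\simeq h_\ell^d\sum_kc_k^2,\qquad\|\partial_if\|^2\simeq h_\ell^{d-2}\sum_k(c_k-c_{k-\be_i})^2=h_\ell^{d-2}(\Lambda_ic,c).
\end{equation}
Here, $(\Lambda_ic)_k=2c_k-c_{k+\be_i}-c_{k-\be_i}$, and coefficients outside the index set of the space are zero. By~\eqref{eq:edge}, the same equivalences hold for the nodal values of $f\in S_\ell$, for every $i$. We use the symbol $\Lambda_i$ on every index set and apply it componentwise to vectors. It is tridiagonal when the indices are ordered along lines parallel to $\be_i$.

Let $P_\ell$ be the matrix of the inclusion $S_\ell\subset S_J$, also applied componentwise. Let $E_i$ be the matrix of $f\mapsto f\be_i$ from $S_J$ to $\bm V_h$, and $G_{i,\ell}$ that of $I_h\mathcal C_i$ from $W_{i,\ell}^d$ to $\bm V_h$. We define
\begin{equation}\label{eq:Hu}
\begin{split}
H_{\bu}={}&\frac1\gamma\sum_{\ell=0}^Jh_\ell^{2-d}P_\ell P_\ell^T+\sum_{i=0}^dh^{2-d}E_i(\mu I+\gamma\Lambda_i)^{-1}E_i^T\\
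&+\sum_{i=0}^d\sum_{\ell=0}^Jh_\ell^{4-d}G_{i,\ell}\Big(\mu I+\gamma\frac{h^2}{h_\ell^2}\Lambda_i\Big)^{-1}G_{i,\ell}^T .
\end{split}
\end{equation}

\begin{theorem}\label{thm:main}
For the domain, meshes, and boundary conditions of Section~\ref{sec:prelim}, there are constants $0<c_1\le1\le c_2$, depending only on $\Omega$, such that
\[
c_1A_{\bu}^{-1}\le H_{\bu}\le c_2A_{\bu}^{-1}\qquad\text{for all }J,\ \mu>0,\ \lambda\ge0 .
\]
Setting up and applying $H_{\bu}$ takes $O(N)$ arithmetic operations, independently of $\lambda$ and $\mu$.
\end{theorem}

To prove this, we consider decompositions
\begin{equation}\label{eq:dec}
\bv=\bw+\sum_{i=0}^d\Big(f_i\be_i+\sum_{\ell=0}^JI_h\mathcal C_i\bpsi_{i,\ell}\Big),\qquad\bw\in\bm V_h,\ f_i\in S_J,\ \bpsi_{i,\ell}\in W_{i,\ell}^d,
\end{equation}
and measure them by two quantities that contain no physical parameter:
\begin{align*}
X&=\sum_i\Big(h^{-2}\|f_i\|^2+\sum_\ell h_\ell^{-4}\|\bpsi_{i,\ell}\|^2\Big),\\
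Y&=|\bw|_1^2+\sum_i\Big(\|\partial_if_i\|^2+h^2\sum_\ell h_\ell^{-4}\|\partial_i\bpsi_{i,\ell}\|^2\Big).
\end{align*}
From \eqref{eq:add}, \eqref{eq:bpx}, and \eqref{eq:riesz},
\begin{equation}\label{eq:Hinv}
(H_{\bu}^{-1}\bv,\bv)\simeq\inf\,(\mu X+\gamma Y),
\end{equation}
where the infimum is over all decompositions~\eqref{eq:dec}.

\subsection{Continuity}

Let $f$ be a compactly supported $C^1$ piecewise polynomial of fixed degree on $\mathcal T_J$. Equivalence of norms on each simplex and scaling give
\begin{equation}\label{eq:Ih}
h^{-1}\|f-I_hf\|+|I_hf|_1\lesssim|f|_1,\qquad\|\partial_i(f-I_hf)\|\lesssim h|\partial_if|_1,\quad i=0,\dots,d .
\end{equation}
The second bound holds because $\partial_iI_hf|_T$ is the mean of $\partial_if$ over an edge of $T$. It implies $|f-I_hf|_1\lesssim h|f|_2$. Consequently, for $\bpsi\in W_{i,J}^d$, the functions $z=(I-I_h)\ddiv\bpsi$ and $\by=(I-I_h)\partial_i\bpsi$ satisfy
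\begin{equation}\label{eq:defect}
(I-I_h)\mathcal C_i\bpsi=z\be_i-\by,\qquad\|z\|\lesssim h|\bpsi|_2,\qquad\|\partial_iz\|+|\by|_1\lesssim h|\partial_i\bpsi|_2 .
\end{equation}

Next, let $g_\ell\in H^3(\mathbb R^d)$ be piecewise polynomials of fixed degree on $\mathcal T_\ell$. For $\ell\le m$, integration by parts and inverse inequalities yield
\[
|(\nabla^2g_\ell,\nabla^2g_m)|\lesssim|g_\ell|_3|g_m|_1\lesssim2^{\ell-m}\big(h_\ell^{-2}\|g_\ell\|\big)\big(h_m^{-2}\|g_m\|\big).
\]
Summing, we obtain
\begin{equation}\label{eq:sum}
\Big|\sum_\ell g_\ell\Big|_2^2\lesssim\sum_\ell h_\ell^{-4}\|g_\ell\|^2 .
\end{equation}
This applies to both $\bpsi_{i,\ell}$ and $\partial_i\bpsi_{i,\ell}$.

\begin{lemma}\label{lem:cont}
Every decomposition~\eqref{eq:dec} satisfies $|\bv|_1^2\lesssim X+Y$ and $\|\ddiv\bv\|^2\lesssim Y$.
\end{lemma}

\begin{proof}
The bounds for $\bw$ are immediate. We have $|f_i\be_i|_1\lesssim h^{-1}\|f_i\|$ and $\ddiv(f_i\be_i)=\partial_if_i$. For $\bpsi=\sum_\ell\bpsi_{i,\ell}$, estimate~\eqref{eq:Ih} gives $|I_h\mathcal C_i\bpsi|_1\lesssim|\bpsi|_2$. Since $\ddiv\mathcal C_i\bpsi=0$, estimate~\eqref{eq:defect} gives
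\[
\|\ddiv I_h\mathcal C_i\bpsi\|=\|\partial_iz-\ddiv\by\|\lesssim h|\partial_i\bpsi|_2 .
\]
Now apply~\eqref{eq:sum}.
\end{proof}

\subsection{A Directional Decomposition}

For $m\ge0$, define the norm
\[
[g]_m=\inf\big\{h\|g'\|_{m+1}+\|g''\|_m:\ g=g'+g''\big\},
\]
with no condition on the supports of $g'$ and $g''$. Since $h\le1$,
\begin{equation}\label{eq:K}
h\|g\|\le[g]_m\le h\|g\|_{m+1},\qquad[\partial_ig]_m\lesssim[g]_{m+1}.
\end{equation}

Fix $\chi\in C_0^\infty(\mathbb R^d)$ equal to one on $\overline\Omega$. If $F\in H^1(\mathbb R^d)$ is supported in $\overline\Omega$, then $F=\chi\int_0^R\partial_iF(\cdot-t\be_i)\,dt$ for a large fixed $R$. The operator applied to $\partial_iF$ in this formula is bounded on $L^2$ and on $H^1$. Hence,
\begin{equation}\label{eq:poinc}
\|F\|\lesssim\|\partial_iF\|,\qquad[F]_0\lesssim[\partial_iF]_0 .
\end{equation}

Fix $\theta\in C_0^\infty$ with $\int\theta=1$ and support in a ball inside $\Omega$. We use the Bogovski\u\i\ operators of \cite[Definition~3.1, (3.13), Corollary~3.4]{CM}, which we denote by $\mathcal K_k=\mathcal K_k^\theta$, $1\le k\le d$. They map $k$-forms to $(k-1)$-forms. On every bounded convex domain containing the ball, they map $H^m(\mathbb R^d)$ forms supported in its closure boundedly to $H^{m+1}(\mathbb R^d)$ forms supported in its closure. With the exterior derivative $\mathrm d$,
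\begin{equation}\label{eq:hom}
\mathrm d\mathcal K_ku+\mathcal K_{k+1}\mathrm du=u\quad(1\le k<d),\qquad\ddiv\mathcal K_dF=F-\theta\!\int\! F .
\end{equation}
Forms are identified with scalar and vector fields in the usual way.

Let $u$ be supported in $\overline\Omega$. Any splitting $u=u'+u''$ gives $u=\chi u'+\chi u''$. Using the mapping property on a ball containing the support of $\chi$, we get
\begin{equation}\label{eq:Kbd}
\|\mathcal K_ku\|_{m+1}\lesssim\|u\|_m,\qquad[\mathcal K_ku]_{m+1}\lesssim[u]_m,\qquad m=0,1 .
\end{equation}
The kernel of $\mathcal K_k^\theta$ is contraction with the vector
\[
(x-y)\int_1^\infty(t-1)^{d-k}t^{k-1}\theta\big(y+t(x-y)\big)\,dt .
\]
It is linear in $\theta$, and translating both $x$ and $y$ amounts to translating $\theta$. Thus,
\[
\partial_i\mathcal K_k^\theta u=\mathcal K_k^\theta\partial_iu+\big(\mathcal K_k^{\theta+\partial_i\theta}-\mathcal K_k^\theta\big)u .
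\]
The function $\theta+\partial_i\theta$ also has integral one. For $F$ as above, \eqref{eq:Kbd} and~\eqref{eq:poinc} therefore imply
\begin{equation}\label{eq:comm}
[\partial_i\mathcal K_dF]_1\lesssim[\partial_iF]_0+[F]_0\lesssim[\partial_iF]_0 .
\end{equation}

The next lemma is the main step. It rests on the observation that, on a Freudenthal mesh, the divergence of $\bv$ controls a discrete curl of the field $(\partial_1v_1,\dots,\partial_dv_d)$.

\begin{lemma}\label{lem:dir}
Every $\bv\in\bm V_h$ can be written as $\bv=\sum_{i=0}^dF_i\be_i$, with $F_i$ supported in $\overline\Omega$ and
\[
\|F_i\|_1\lesssim|\bv|_1,\qquad[\partial_iF_i]_0\lesssim\|\ddiv\bv\| .
\]
\end{lemma}

\begin{proof}
Every edge of $\mathcal T_J$ joins a node $z$ to $z+h\sum_{j\in M}\be_j$ for some nonempty $M\subset\{1,\dots,d\}$. Let $\Gamma$ be a path between these points that takes each step $h\be_j$, $j\in M$, once, and set
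\[
\sigma(\Gamma)=\sum_{\text{steps }[x,x+h\be_j]\text{ of }\Gamma}\big(v_j(x+h\be_j)-v_j(x)\big).
\]
If $\Gamma$ is the spine of $T$, then $\sigma(\Gamma)=h\ddiv\bv|_T$ by~\eqref{eq:edge}. Two paths $\Gamma,\Gamma'$ for the same edge become spines when both are continued by the same steps to $z+h\be_0$. The added terms cancel in the difference, so
\begin{equation}\label{eq:path}
|\sigma(\Gamma)-\sigma(\Gamma')|\le2h\,\|\ddiv\bv\|_{L^\infty(z+[0,h]^d)} .
\end{equation}

For each edge, choose a simplex that contains it, taking one outside $\Omega$ whenever possible. Let $\Gamma$ be the part of its spine between the endpoints of the edge. Let $\bm s\in H(\curl;\mathbb R^d)$ be the lowest-order N\'ed\'elec field whose integral along each edge is the corresponding $\sigma(\Gamma)$. By this choice, $\bm s$ vanishes outside $\Omega$.

Put $\bm s^0=(\partial_1v_1,\dots,\partial_dv_d)$. On a simplex $T$, this is a constant field. Its integral along an edge of $T$ is $\sigma(\Gamma')$, where $\Gamma'$ is the corresponding part of the spine of $T$. Thus, $(\bm s-\bm s^0)|_T$ is a local N\'ed\'elec field whose degrees of freedom are bounded by~\eqref{eq:path}. Since $\ddiv\bv$ is piecewise constant, scaling and summation over $T$ give
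\[
\|\bm s-\bm s^0\|+h\|\curl\bm s\|\lesssim\|\ddiv\bv\| .
\]

By \eqref{eq:hom}, $\bm s=\nabla\phi+\bm r$ with $\phi=\mathcal K_1\bm s$ and $\bm r=\mathcal K_2\,\mathrm d\bm s$. By~\eqref{eq:Kbd},
\[
\|\phi\|_1\lesssim\|\bm s\|\lesssim|\bv|_1,\qquad h\|\bm r\|_1\lesssim\|\ddiv\bv\| .
\]
Set $F_0=\phi$ and $F_j=v_j-\phi$ for $j\ge1$. Then $\bv=\sum_iF_i\be_i$, and the first estimate holds. The second follows from
\[
\partial_jF_j=r_j+(s_j^0-s_j)\quad(j\ge1),\qquad\partial_0F_0=\ddiv\bv-\sum_{j\ge1}\partial_jF_j .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:reg}
Every $\bv\in\bm V_h$ can be written as $\bv=\widetilde\bw+\sum_{i=0}^d\mathcal C_i\bpsi_i$, with $\widetilde\bw$ and $\bpsi_i$ supported in $\overline\Omega$ and
\[
\|\bpsi_i\|_2\lesssim|\bv|_1,\qquad\|\widetilde\bw\|_1+[\partial_i\bpsi_i]_1\lesssim\|\ddiv\bv\| .
\]
\end{lemma}

\begin{proof}
Take $F_i$ from Lemma~\ref{lem:dir} and let $\bpsi_i'=\mathcal K_dF_i$. By \eqref{eq:Kbd} and \eqref{eq:comm}, $\bpsi_i'$ satisfies the bounds claimed for $\bpsi_i$. By~\eqref{eq:hom}, the remainder is
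\[
\by:=\bv-\sum_i\mathcal C_i\bpsi_i'=\sum_i\Big(\partial_i\bpsi_i'+\be_i\,\theta\!\int\! F_i\Big).
\]
Estimates \eqref{eq:K} and \eqref{eq:poinc} give $[\theta\int F_i]_1\lesssim h\|F_i\|\lesssim[\partial_iF_i]_0$. Hence,
\[
\|\by\|_1\lesssim|\bv|_1,\qquad[\by]_1\lesssim\|\ddiv\bv\|,\qquad\ddiv\by=\ddiv\bv .
\]

Regard $\by$ as a $(d-1)$-form. Then $\by=\widetilde\bw+\mathrm d\mathcal K_{d-1}\by$, where $\widetilde\bw=\mathcal K_d\ddiv\bv$ obeys the stated bound. The field $\mathrm d\mathcal K_{d-1}\by$ is a curl. Its $j$-th component is therefore $\ddiv\bm\Psi_j$, where $\bm\Psi_j$ is the $j$-th row of an antisymmetric matrix whose off-diagonal entries are, up to sign, the components of $\mathcal K_{d-1}\by$. Antisymmetry gives
\[
\sum_{j=1}^d\mathcal C_j\bm\Psi_j=2\sum_{j=1}^d(\ddiv\bm\Psi_j)\be_j=2(\by-\widetilde\bw).
\]
By \eqref{eq:K} and \eqref{eq:Kbd}, $\|\bm\Psi_j\|_2\lesssim|\bv|_1$ and $[\partial_j\bm\Psi_j]_1\lesssim[\bm\Psi_j]_2\lesssim\|\ddiv\bv\|$. It remains to take $\bpsi_0=\bpsi_0'$ and $\bpsi_j=\bpsi_j'+\frac12\bm\Psi_j$ for $j\ge1$.
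\end{proof}

\subsection{Quasi-Interpolation}

We now discretize the potentials while keeping separate control of $\partial_i$. Fix $i$, and let $\varphi$ be either $\varphi_i$ or the hat function of $\mathcal T_0$ at the origin. By local linear independence, there is a bounded, compactly supported $\widetilde\varphi$ with $\int\varphi(x-k)\widetilde\varphi(x)\,dx=\delta_{k0}$. Define
\[
c_k(f)=\int f\big(h_\ell(x+k)\big)\widetilde\varphi(x)\,dx,\qquad
\widetilde\Pi_\ell f=\sum_{k\in\mathbb Z^d}c_k(f)\varphi^{\ell,k},\qquad
\Pi_\ell f=\sum_{k\in Z_\ell}c_k(f)\varphi^{\ell,k},
\]
where $Z_\ell$ is the set of $k$ for which $\varphi^{\ell,k}$ is supported in $\overline\Omega$. For a cube $\omega$ of the lattice $h_\ell\mathbb Z^d$, let $\omega^*$ be the concentric cube of side $R_*h_\ell$. The constant $R_*$ is sufficiently large and depends only on $\Omega$.

\begin{lemma}\label{lem:local}
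Let $f\in H^1(\mathbb R^d)$ be supported in $\overline\Omega$, and let $D$ be the identity or $\partial_i$. Then,
\begin{equation}\label{eq:locstab}
\|D\Pi_\ell f\|_\omega\lesssim\|Df\|_{\omega^*}.
\end{equation}
If $\varphi=\varphi_i$, then also, for every polynomial $q$ of degree at most two,
\begin{equation}\label{eq:locapp}
\|D\Pi_\ell f-q\|_\omega\lesssim\|Df-q\|_{\omega^*}.
\end{equation}
\end{lemma}

\begin{proof}
We only need indices $k$ for which $h_\ell k$ is within distance $O(h_\ell)$ of $\omega$. For these, and for bounded integers $n$,
\begin{equation}\label{eq:coef}
|c_k(f)|\lesssim h_\ell^{-d/2}\|f\|_{\omega^*},\qquad|c_k(f)-c_{k+n\be_i}(f)|\lesssim h_\ell^{1-d/2}\|\partial_if\|_{\omega^*}.
\end{equation}
The second bound follows by integrating $\partial_if$ along segments. On $\omega$, the derivative $\partial_i\sum_kc_k\varphi^{\ell,k}$ is bounded by a multiple of $h_\ell^{-1}\max_k|c_k-c_{k-\be_i}|$. This proves~\eqref{eq:locstab} for $\widetilde\Pi_\ell$, with no condition on the support of $f$.

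For $\Pi_\ell$ and $D=\partial_i$, we must also bound $c_k(f)$ when $k\in Z_\ell$ and $k\pm\be_i\notin Z_\ell$ for one of the signs. Write $\overline\Omega$ as a finite intersection of half-spaces. One of them, $\{\bm\nu\cdot x\le\beta\}$, contains the support of $\varphi^{\ell,k}$ but not its translate by $\pm h_\ell\be_i$. Hence, $\pm\bm\nu\cdot\be_i>0$, and $h_\ell k$ is within $O(h_\ell)$ of the bounding plane. For some $n$ depending only on $\Omega$, the functional $c_{k\pm n\be_i}$ is then supported outside $\Omega$, so that $c_{k\pm n\be_i}(f)=0$. The second bound in~\eqref{eq:coef} therefore holds for $|c_k(f)|$ itself. This proves~\eqref{eq:locstab}.

For~\eqref{eq:locapp}, suppose first that every $\varphi^{\ell,k}$ that is nonzero on $\omega$ has $k\in Z_\ell$. Choose a polynomial $\widetilde q$ of degree at most three with $D\widetilde q=q$. Since $\widetilde\Pi_\ell$ reproduces $\widetilde q$, we have $D\Pi_\ell f-q=D\widetilde\Pi_\ell(f-\widetilde q)$ on $\omega$, and the bound for $\widetilde\Pi_\ell$ applies. Otherwise, $\omega^*$ contains a simplex $T\in\mathcal T_\ell$ outside $\Omega$. There $Df=0$, so
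\[
\|q\|_{\omega^*}\lesssim\|q\|_T\le\|Df-q\|_{\omega^*}.
\]
Now~\eqref{eq:locapp} follows from~\eqref{eq:locstab} and the triangle inequality.
\end{proof}

For the hat function and $\ell=J$, we write $\pi_h$ in place of $\Pi_J$. This is a projection onto $S_J$ that does not depend on $i$. By~\eqref{eq:locstab}, for $f$ as in the lemma,
\begin{equation}\label{eq:pi}
\|\pi_hf\|\lesssim\|f\|,\qquad\|\partial_i\pi_hf\|\lesssim\|\partial_if\|,\quad i=0,\dots,d .
\end{equation}

\begin{lemma}\label{lem:multi}
Let $\psi\in H^2(\mathbb R^d)$ be supported in $\overline\Omega$. There are $\psi_\ell\in W_{i,\ell}$ such that, with $\overline\psi=\sum_{\ell=0}^J\psi_\ell$, both $D=I$ and $D=\partial_i$ satisfy
\[
h^2\sum_{\ell=0}^Jh_\ell^{-4}\|D\psi_\ell\|^2+h^2|D\overline\psi|_2^2+|D(\psi-\overline\psi)|_1^2\lesssim[D\psi]_1^2 .
\]
\end{lemma}

\begin{proof}
Take $\varphi=\varphi_i$, $\psi_0=\Pi_0\psi$, and $\psi_\ell=(\Pi_\ell-\Pi_{\ell-1})\psi$ for $\ell\ge1$, so that $\overline\psi=\Pi_J\psi$. Put $g=D\psi$. Split the Fourier transform $\widehat g$ at $|\xi|=h_\ell^{-1}$, and apply the Bramble-Hilbert lemma to the low-frequency part. With~\eqref{eq:locapp}, this gives
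\[
\|g-D\Pi_\ell\psi\|^2\lesssim\sum_\omega\inf_q\|g-q\|_{\omega^*}^2\lesssim\int\min\{1,h_\ell|\xi|\}^6\,|\widehat g|^2\,d\xi .
\]
Summing geometric series,
\[
h^2\sum_{\ell=0}^Jh_\ell^{-4}\min\{1,h_\ell|\xi|\}^6\lesssim h^2\min\{|\xi|^4,h^{-4}\}\le\min\{h^2|\xi|^4,|\xi|^2\}.
\]
The integral of the last expression against $|\widehat g|^2$ is $\lesssim[g]_1^2$. Moreover, $h\|D\psi_0\|\lesssim h\|g\|\le[g]_1$. This bounds the first term, and~\eqref{eq:sum} then bounds the second.

For the third term, an inverse inequality and~\eqref{eq:locapp} on level $J$ give
\[
|g-D\overline\psi|_{1,\omega}\lesssim|g-q|_{1,\omega}+h^{-1}\|g-q\|_{\omega^*}.
\]
If $g=g'+g''$, choose $q$ as the sum of an averaged linear Taylor polynomial of $g'$ and the mean of $g''$ on $\omega^*$. The right-hand side is then $\lesssim h|g'|_{2,\omega^*}+|g''|_{1,\omega^*}$. Sum the squares over $\omega$ and minimize over the splittings.
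\end{proof}

\subsection{Spectral Equivalence}

\begin{lemma}\label{lem:stable}
Every $\bv\in\bm V_h$ has a decomposition~\eqref{eq:dec} with $X\lesssim|\bv|_1^2$ and $Y\lesssim\|\ddiv\bv\|^2$.
\end{lemma}

\begin{proof}
Take $\widetilde\bw$ and $\bpsi_i$ from Lemma~\ref{lem:reg}. Apply Lemma~\ref{lem:multi} to the components of $\bpsi_i$, obtaining $\bpsi_{i,\ell}$ and $\overline\bpsi_i$. Since $[\bpsi_i]_1\lesssim h|\bv|_1$ and $[\partial_i\bpsi_i]_1\lesssim\|\ddiv\bv\|$, the contributions of the $\bpsi_{i,\ell}$ to $X$ and $Y$ obey the claimed bounds.

The remainder is
\begin{equation}\label{eq:rem}
\bv-\sum_iI_h\mathcal C_i\overline\bpsi_i=\widetilde\bw+\sum_i(z_i\be_i-\by_i),
\end{equation}
where $z_i=\ddiv\bpsi_i-I_h\ddiv\overline\bpsi_i$ and $\by_i=\partial_i\bpsi_i-I_h\partial_i\overline\bpsi_i$ are $H^1$ functions supported in $\overline\Omega$. By~\eqref{eq:defect} and Lemma~\ref{lem:multi},
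\begin{align*}
\|z_i\|&\lesssim|\bpsi_i-\overline\bpsi_i|_1+h|\overline\bpsi_i|_2\lesssim h|\bv|_1,\\
\|\partial_iz_i\|+|\by_i|_1&\lesssim|\partial_i(\bpsi_i-\overline\bpsi_i)|_1+h|\partial_i\overline\bpsi_i|_2\lesssim\|\ddiv\bv\| .
\end{align*}
Apply $\pi_h$ componentwise to~\eqref{eq:rem}. The left-hand side belongs to $\bm V_h$ and is unchanged. We obtain~\eqref{eq:dec} with $f_i=\pi_hz_i$ and $\bw=\pi_h(\widetilde\bw-\sum_i\by_i)$, and~\eqref{eq:pi} gives the remaining bounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:energy}, Lemma~\ref{lem:cont}, and $\mu\le\gamma$, every decomposition satisfies $a(\bv,\bv)\lesssim\mu X+\gamma Y$. The decomposition of Lemma~\ref{lem:stable} satisfies the reverse bound. By~\eqref{eq:Hinv}, $H_{\bu}^{-1}\simeq A_{\bu}$.

The matrices $E_i$ and $G_{i,J}$ have fixed stencils. For $\ell<J$, $G_{i,\ell}$ is the product of $G_{i,\ell+1}$ and the B-spline refinement matrix, which also has a fixed stencil. The matrices $P_\ell$ factor in the same way. Thus, each sum over $\ell$ in~\eqref{eq:Hu} is evaluated by one restriction sweep, scalings or tridiagonal solves on each level, and one prolongation sweep. The work is $O(\sum_\ell h_\ell^{-d})=O(N)$.
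\end{proof}

\begin{remark}
Theorem~\ref{thm:main} concerns the solver and does not remove locking. Indeed, $X\lesssim h^{-2}Y$ by~\eqref{eq:poinc}, so Lemmas \ref{lem:cont} and~\ref{lem:stable} give $a(\bv,\bv)\gtrsim(\mu+\gamma h^2)|\bv|_1^2$. For a fixed load and fixed $\mu$, the discrete elastic displacement tends to zero as $\gamma h^2\to\infty$. On the other hand, for a solution in $H^2(\Omega)$, C\'ea's lemma bounds the $H^1$ error by a multiple of $(\gamma/\mu)^{1/2}h|\bu|_{2,\Omega}$. In the range $1\ll\gamma/\mu\ll h^{-2}$, this error factor is small, while the condition number in Proposition~\ref{prop:patch} is already $\gtrsim\gamma/\mu$.
\end{remark}

\begin{remark}
For an invertible matrix $M$, the map $\bv\mapsto M\bv(M^{-1}\cdot)$ preserves the divergence at corresponding points. Theorem~\ref{thm:main} therefore transfers to affine images of $\Omega$ and its meshes, with constants depending also on $M$. This includes every triangle or tetrahedron with its Freudenthal refinements.
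\end{remark}

\section{Robust Preconditioners for Biot's Model}\label{sec:biot}

This section treats both schemes, and constants may now depend on $\Omega$ and $\delta$. The gradient of a bubble has zero mean on its element, so bubbles are $a$-orthogonal to $\bm V_h$. The Mini elasticity matrix is thus the direct sum of the $\mathbb P_1$ matrix and one $d\times d$ block per element. For this scheme, we append the inverses of these blocks to~\eqref{eq:Hu}, and Theorem~\ref{thm:main} holds unchanged.

It remains to approximate the Schur complement $S_p=C_p+\alpha^2BA_{\bu}^{-1}B^T$, for which standard tools suffice. We use a truncated BPX operator (cf.~\cite{Oswald}). Since $\int\ddiv\bv=0$, the coupling controls the pressure only up to a constant. We therefore replace the $L^2$ term in the pressure norm of~\cite{AGHRZ} by the distance to the constants, and treat the constant separately (cf.~\cite{LMW}).

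Let $\epsilon^2=h^2+\tau K\zeta^2/\alpha^2$. If $\epsilon<1$, let $q_\epsilon\in Q_h$ interpolate $\min\{1,\operatorname{dist}(x,\partial\Omega)/\epsilon\}$ in $\Omega$. Otherwise, let $q_\epsilon=0$. Define
\begin{equation}\label{eq:Hp}
H_p=\frac{\zeta^2}{\alpha^2}\big(H_\epsilon+\epsilon^{-1}q_\epsilon q_\epsilon^T\big),\qquad H_\epsilon=\epsilon^{-2}\sum_{0\le\ell\le J,\ h_\ell\le\epsilon}h_\ell^{2-d}P_\ell P_\ell^T .
\end{equation}
This operator is also set up and applied in $O(N)$ operations.

\begin{lemma}\label{lem:Hp}
For both schemes, $H_p\simeq S_p^{-1}$.
\end{lemma}

\begin{proof}
Write $\|q\|_\epsilon^2=\epsilon^2|q|_{1,\Omega}^2+\|q\|_\Omega^2$. For $p\in Q_h$, Verf\"urth's inequality~\cite{Verfurth} reads
\[
\min_{c\in\mathbb R}\|p-c\|_\Omega\lesssim\sup_{\bv\in\bm V_h}\frac{(\ddiv\bv,p)}{|\bv|_1}+h|p|_1 .
\]
Conversely, $(\ddiv\bv,p)\le\gamma^{-1/2}a(\bv,\bv)^{1/2}\|p-c\|_\Omega$ for all $\bv\in\bm H_0^1(\Omega)$ and all $c$. Since $a(\bv,\bv)\lesssim\gamma|\bv|_1^2$ and $\gamma\simeq\zeta^2$, it follows that
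\begin{equation}\label{eq:Sp}
(S_pp,p)\simeq\frac{\alpha^2}{\zeta^2}\min_c\|p-c\|_\epsilon^2 .
\end{equation}

Next, we claim that $(H_\epsilon^{-1}p,p)\simeq\|p\|_\epsilon^2$. The lower bound follows from \eqref{eq:add}, \eqref{eq:bpx}, and
\[
\Big(\sum_{h_\ell\le\epsilon}\|p_\ell\|\Big)^2\lesssim\epsilon^2\sum_{h_\ell\le\epsilon}h_\ell^{-2}\|p_\ell\|^2 .
\]
For the upper bound, take the minimizing splitting in~\eqref{eq:bpx}, and let $\ell_0$ be the first level with $h_{\ell_0}\le\epsilon$. If $\ell_0=0$, this splitting suffices. Otherwise, $h_{\ell_0}\simeq\epsilon$, and we merge all terms with $\ell\le\ell_0$. By the last display, their sum $p-\sum_{\ell>\ell_0}p_\ell$ has $L^2$ norm $\lesssim\|p\|_\epsilon$. This proves the claim.

If $\epsilon\ge1$, Poincar\'e's inequality gives $\|p\|_\epsilon\simeq\min_c\|p-c\|_\epsilon$, and the lemma follows. If $h\le\epsilon<1$, then $\|1-q_\epsilon\|_\epsilon^2\lesssim\epsilon$. The trace inequality gives $\epsilon c^2\lesssim\|p-c\|_\epsilon^2$, because $p=0$ on $\partial\Omega$. Hence,
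\[
\|p-c\|_\epsilon^2\simeq\|p-cq_\epsilon\|_\epsilon^2+\epsilon c^2 .
\]
Minimize over $c$, and use \eqref{eq:add} and~\eqref{eq:Sp}.
\end{proof}

With both blocks in hand, the remaining arguments follow \cite{AGHRZ,LW,MW}. We include them for completeness.

\subsection{Block Diagonal Preconditioner}

\begin{theorem}\label{thm:diag}
Consider either scheme in the setting of Section~\ref{sec:prelim}. The preconditioner $\mathcal M_D=\operatorname{diag}(H_{\bu},H_p)$ is set up and applied in $O(N)$ operations, and $\kappa(\mathcal M_D\mathcal A)$ is bounded by a constant depending only on $\Omega$ and $\delta$.
\end{theorem}

\begin{proof}
Let $\mathcal D=\operatorname{diag}(A_{\bu},S_p)$ and $Z=\alpha S_p^{-1/2}BA_{\bu}^{-1/2}$. The spectral norm of $Z$ is at most one, and
\[
\mathcal D^{-1/2}\mathcal A\mathcal D^{-1/2}=\begin{pmatrix}I&0\\Z&I\end{pmatrix}\begin{pmatrix}I&0\\0&-I\end{pmatrix}\begin{pmatrix}I&Z^T\\0&I\end{pmatrix}.
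\]
This matrix and its inverse have norm at most four. Finally, $\mathcal M_D\simeq\mathcal D^{-1}$ by Theorem~\ref{thm:main} and Lemma~\ref{lem:Hp}.
\end{proof}

Consequently, preconditioned MINRES reduces the $\mathcal M_D$-norm of the residual by a factor $\mathrm{tol}\le1/2$ in $O(N\log(1/\mathrm{tol}))$ operations in total, uniformly in $h$, $\tau$, $\lambda$, $\mu$, $\alpha$, and $K$.

\subsection{Block Triangular Preconditioners}

Let $\mathcal J=\operatorname{diag}(I,-I)$ and $\widetilde{\mathcal A}=\mathcal J\mathcal A$. Fix $0<\vartheta\le1/c_2$ and replace $H_{\bu}$ by $\vartheta H_{\bu}$, also in $\mathcal M_D$, so that $H_{\bu}\le A_{\bu}^{-1}$. Set
\[
\mathcal M_L=\begin{pmatrix}H_{\bu}^{-1}&0\\-\alpha B&H_p^{-1}\end{pmatrix}^{-1},\qquad
\mathcal M_U=\begin{pmatrix}H_{\bu}^{-1}&\alpha B^T\\0&H_p^{-1}\end{pmatrix}^{-1}.
\]
Each is applied in $O(N)$ operations.

\begin{theorem}\label{thm:tri}
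Consider either scheme in the setting of Section~\ref{sec:prelim}, with the scaling above. There are $\Sigma,\Upsilon>0$, depending only on $\Omega$, $\delta$, and $\vartheta$, such that, for all $\bm x$,
\[
(\mathcal M_L\widetilde{\mathcal A}\bm x,\bm x)_{\mathcal M_D^{-1}}\ge\Sigma\|\bm x\|_{\mathcal M_D^{-1}}^2,\qquad
\|\mathcal M_L\widetilde{\mathcal A}\bm x\|_{\mathcal M_D^{-1}}\le\Upsilon\|\bm x\|_{\mathcal M_D^{-1}} .
\]
The same bounds hold for $\widetilde{\mathcal A}\mathcal M_U$ in the $\mathcal M_D$ inner product.
\end{theorem}

\begin{proof}
We have $\mathcal M_L=\mathcal M_D\left(\begin{smallmatrix}I&0\\\alpha BH_{\bu}&I\end{smallmatrix}\right)$. For $\bm x=(\bu,p)$, this gives
\[
(\mathcal M_L\widetilde{\mathcal A}\bm x,\bm x)_{\mathcal M_D^{-1}}=\|\bu\|_{A_{\bu}}^2+\alpha(H_{\bu}A_{\bu}\bu,B^Tp)+\alpha^2\|B^Tp\|_{H_{\bu}}^2+\|p\|_{C_p}^2 .
\]
Since $\|A_{\bu}\bu\|_{H_{\bu}}\le\|\bu\|_{A_{\bu}}$, the modulus of the second term is at most half the sum of the first and third. By Theorem~\ref{thm:main}, the whole expression is $\gtrsim\|\bu\|_{A_{\bu}}^2+\|p\|_{S_p}^2$, which gives the lower bound. The upper bound follows from Theorem~\ref{thm:diag} and the boundedness of $\alpha H_p^{1/2}BH_{\bu}^{1/2}$. The last statement follows from $(\widetilde{\mathcal A}\mathcal M_U)^T=\mathcal J\mathcal M_L\widetilde{\mathcal A}\mathcal J$.
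\end{proof}

By~\cite{EES}, $m$ steps of GMRES in the respective inner product reduce the residual at least by the factor $(1-\Sigma^2/\Upsilon^2)^{m/2}$.

\section{Conclusions}\label{sec:concl}

On uniform Freudenthal meshes of convex polytopes, with constant coefficients and homogeneous Dirichlet conditions, the displacement preconditioner assumed in~\cite{AGHRZ} exists and has linear cost. The stabilized $\mathbb P_1$-$\mathbb P_1$ and Mini systems can then be solved to a fixed tolerance with work per unknown that is independent of the mesh size, the time step, and the physical parameters. In particular, inf-sup stability is not necessary for a robust multilevel method in nearly incompressible elasticity.

The proof uses the mesh structure through \eqref{eq:edge} and~\eqref{eq:path}. It does not cover unstructured meshes, nonconvex domains, or traction conditions such as those in the footing test of~\cite{AGHRZ}. We report no numerical experiments, and neither the spline degree nor the relative weights in~\eqref{eq:Hu} have been tuned.

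\end{document}
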